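# Order reduction and loss of consistency for sampling the invariant measure of Langevin dynamics on manifolds with singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projection methods for the constrained overdamped Langevin equation when the Gram matrix of the constraints degenerates. Suppose that the constraint set is compact, its singularities are conical of codimension $k\ge2$, and its regular part is connected. Consider a method that satisfies the conditions of order $p$ away from the singularities, with scale-invariant bounds, and that does not stick to them. We prove that its error for the invariant measure is $O(h^{\min(p,(k-2)/2)})$ for $k\ge3$, with an extra logarithm if $k=2p+2$, and $O(1/|\log h|)$ for $k=2$. The projected Euler scheme attains these bounds for $k=2$ and $k=3$ on explicit examples. In codimension one, consistency itself can fail. On a real algebraic curve in $\mathbb R^3$ with one singular point, the invariant measure of the Euler scheme converges to a wrong limit, in which the relative weight of the branches is off by exactly $e/2$.

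## 1 Introduction

We consider the overdamped Langevin equation on a compact set $\mathcal M=\{x\in\mathbb R^d,\ \zeta(x)=0\}$ of dimension $m$,
$$dX=\Pi_{\mathcal M}(X)f(X)\,dt+\sigma\,\Pi_{\mathcal M}(X)\circ dW. \tag{1.1}$$
Here $f=-\nabla V$ with $V$ smooth on $\mathbb R^d$, $\sigma>0$, and $\Pi_{\mathcal M}$ projects orthogonally on the tangent space. One simulates (1.1) to compute averages for the Gibbs measure
$$d\mu_\infty=Z^{-1}\exp(-2V/\sigma^2)\,d\sigma_{\mathcal M},$$
where $\sigma_{\mathcal M}$ is the $m$-dimensional Hausdorff measure. The basic integrator is the Euler scheme with implicit projection direction,
$$X_{n+1}=\pi_{\mathcal M}\big(X_n+hf(X_n)+\sigma\sqrt h\,\xi_n\big), \tag{1.2}$$
where the $\xi_n$ are independent standard Gaussian vectors and $\pi_{\mathcal M}(z)$ is the point of $\mathcal M$ nearest to $z$.

On a smooth connected manifold, (1.2) has order one for the invariant measure [6, 8, 15]. Laurent and Vilmart [14] derived conditions for higher order and constructed a Runge–Kutta method of order two. Intrinsic methods have since been analysed in [1, 2, 4]. All these works need a smooth manifold, and the theory of projection methods assumes that the Gram matrix $\nabla\zeta^T\nabla\zeta$ is invertible on $\mathcal M$.

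This assumption fails in several of the applications that motivate the theory. It fails at every critical value of a reaction coordinate or of a conserved quantity. It also fails for the conformation space of cyclo-octane [17], for some clusters of sticky spheres [13], and for matrices of bounded rank.

The scheme (1.2) gives no warning in these situations. The nearest point is unique almost everywhere, so the scheme is defined on any compact set. By Doeblin's condition it has a unique invariant measure $\mu_h$, to which its time averages converge almost surely. The singular set has measure zero, and one might expect it to have little effect on the error
$$e(\phi,h)=|\mu_h(\phi)-\mu_\infty(\phi)|.$$

We show that its effect is governed by the capacity of its $\sqrt h$-neighbourhood, which is much larger than the volume. Assume that the singularities are conical of codimension $k\ge2$ and that the regular part is connected (Assumption 2.1). For the Euler scheme, the results are then the following.

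| codimension | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| bound on $e(\phi,h)$ | $1/\lvert\log h\rvert$ | $h^{1/2}$ | $h\lvert\log h\rvert$ | $h$ |

The first two bounds are attained on some sets, even for test functions that vanish near the singularity (Theorem 3.2). The upper bound extends to admissible methods of any order $p$, for which the critical codimension is $2p+2$ (Theorem 2.4). It allows any number of constraints and nested singular strata.

For $k=1$, or if the regular part is disconnected, the error need not tend to zero. Theorem 3.1 computes the limit of $\mu_h$ on a family of algebraic curves. Where one branch splits into two tangent branches, the scheme multiplies the total density by $e$, whereas the correct factor is $2$. Repeating the effect puts the limit arbitrarily close to maximal total variation distance from $\mu_\infty$.

To our knowledge, the bias of unadjusted projection methods on singular varieties has not been analysed before. Projected Langevin schemes were studied on full-dimensional domains in [3, 22]. A Metropolis correction removes the bias at the price of rejections [16, 21], also on stratified sets [12], and our lower bounds do not concern such methods.

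Our proofs use the Poisson equation as in [18]. The role of capacity is analogous to the one it plays for manifolds with small holes [7, 19]. The mechanism behind Theorem 3.1 is related to skew Brownian motion [11] and to gluing conditions on graphs [9].

Section 2 proves the general error estimate. Section 3 establishes the loss of consistency and the lower bounds. Codimension two needs a separate argument, given in Appendix A.

## 2 Ergodic approximation on a manifold with conical singularities

We first describe the sets and the integrators under study, and then state and prove the error estimate.

### 2.1 Assumptions and main result

Let $\mathcal M\subset\mathbb R^d$ be compact, and let $\mathcal S\subset\mathcal M$ be closed and nonempty. We set
$$\mathcal M^\circ=\mathcal M\setminus\mathcal S,\qquad r(x)=\min(1,\operatorname{dist}(x,\mathcal S)).$$
We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $h$, of the point, and of the scales that appear.

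**Assumption 2.1** (conical singularities of codimension $k$). The integers $2\le k\le m$ are such that:

1. $\mathcal M$ is a finite union of bi-Lipschitz images of $[0,1]^m$, and $\mathcal S$ is a finite union of bi-Lipschitz images of cubes of dimension at most $m-k$.
2. There is $c_0\in(0,1/4)$ with the following property. For each $x\in\mathcal M^\circ$, the set $(\mathcal M-x)/r(x)$ coincides in $B(0,2c_0)$ with the graph of a smooth map over an $m$-dimensional subspace. The derivatives of each order of this map are bounded uniformly in $x$.
3. $\mathcal M^\circ$ is connected.

The second condition says that $\mathcal M$ is smooth at the scale of the distance to $\mathcal S$. It excludes cusps.

The first two conditions are preserved by ambient diffeomorphisms and by products with smooth manifolds. They also pass from a subset of a sphere to the cone over it, near the vertex. By induction on the dimension, they hold for iterated cones. Here are two examples.

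- Critical level sets of Morse functions that contain no local extremum have $k=d-1$. Connectedness must be checked separately.
- The $n_1\times n_2$ matrices of unit norm and rank at most $\ell$, with $2\le\ell<\min(n_1,n_2)$, satisfy Assumption 2.1 with $k=n_1+n_2-2\ell+1$. The local cone structure comes from the Schur complement.

Covering $\mathcal S$ with balls of radius $\lambda$, we deduce from the first condition that, for $x\in\mathcal M$,
$$\mu_\infty(B(x,R))\asymp R^m\quad(R\le1),\qquad \mu_\infty\big(B(x,R)\cap\{r\le\lambda\}\big)\lesssim R^{m-k}\lambda^k\quad(\lambda\le R). \tag{2.1}$$

Let $\mathcal L=\frac{\sigma^2}2\Delta_{\mathcal M}+f\cdot\nabla_{\mathcal M}$ be the generator of (1.1) on $\mathcal M^\circ$. We use the scaled norms
$$|\psi|_{x,J}=\sum_{i=0}^J r(x)^i\sup_{B_x}|\nabla^i_{\mathcal M}\psi|,\qquad B_x=\mathcal M\cap B(x,c_0r(x)).$$
An integrator is identified with its Markov kernel $P_h\psi(x)=\mathbb E[\psi(X_1)\mid X_0=x]$ on $\mathcal M$.

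**Definition 2.2.** An integrator is *admissible of order* $p\ge1$ if it has the following three properties.

**(a) Local expansion.** There are an integer $J$ and differential operators $\mathcal A_0=\mathcal L,\mathcal A_1,\dots,\mathcal A_{p-1}$ on $\mathcal M^\circ$, with $|\mathcal A_j\psi|_{x,i}\lesssim r(x)^{-2j-2}|\psi|_{x,i+J}$ for each $i$, such that for each $N$,
$$\Big|P_h\psi-\psi-\sum_{j=1}^ph^j\mathcal A_{j-1}\psi\Big|(x)\lesssim\Big(\frac{\sqrt h}{r(x)}\Big)^{2p+2}|\psi|_{x,J}+\Big(\frac{\sqrt h}{r(x)}\Big)^{N}\|\psi\|_\infty. \tag{2.2}$$
This is required whenever $r(x)\ge\sqrt h$ and $\psi$ is bounded, measurable, and smooth on $B_x$.

**(b) Order conditions.** $\mu_\infty(\mathcal A_j\psi)=0$ for $\psi\in C_c^\infty(\mathcal M^\circ)$ and $1\le j<p$.

**(c) No sticking.** For each $R$ there is $c_R>0$ such that $\mathbb P(r(X_1)\ge R\sqrt h\mid X_0=x)\ge c_R$ for all $x\in\mathcal M$ and all small $h$.

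Condition (b) is the criterion $\mathcal A_j^*\rho_\infty=0$ of [14]. No accuracy is required within distance $\sqrt h$ of $\mathcal S$.

**Proposition 2.3.** *Under Assumption 2.1, the Euler scheme (1.2) is admissible of order one.*

*Suppose in addition that $\zeta$ is scalar, that $\nabla\zeta\neq0$ on $\mathcal M^\circ$, and that $|\zeta^{(i)}|\lesssim r(x)^{1-i}|\nabla\zeta(x)|$ on $B(x,c_0r(x))$ for each $i\ge1$. Take a consistent Runge–Kutta method of [14] that satisfies the conditions of order $p$. Apply it when $\sqrt h(1+|\xi_n|)\le c\,r(X_n)$, and apply (1.2) otherwise. For small $c>0$, the resulting integrator is admissible of order $p$.*

*Proof.* Rescale space by $r=r(x)$ around $x$. Each method becomes the same method with step $h/r^2$, force $rf(x+r\,\cdot)$, and a uniformly smooth constraint.

On the event $\sqrt h(1+|\xi|)\le cr$, the implicit function theorem shows that one step is a uniformly smooth function of $h/r^2$ and $\sqrt h\,\xi/r$. The complementary event has probability $O((\sqrt h/r)^N)$ for every $N$. Taylor's formula and the symmetry of $\xi$ give (a). The identities $\mathcal A_0=\mathcal L$ and (b) are local, so they carry over from the smooth case [14, 15].

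For (c), take $R_1$ large. If $r(x)\ge R_1\sqrt h$, the step stays in $B_x$ with probability at least $1/2$, which suffices. Otherwise set $\lambda=(2R+4R_1)\sqrt h$. By (2.1) there is $y\in\mathcal M$ with $|y-x|\lesssim\lambda$ and $r(y)\ge\lambda$. With probability bounded below, $x+hf(x)+\sigma\sqrt h\,\xi$ lies within $\lambda/4$ of $y$. The Euler step is then used, and it lands within $\lambda/2$ of $y$. ∎

**Theorem 2.4.** *Under Assumption 2.1, let $\mu_h$ be any invariant probability measure of an admissible integrator of order $p$. For every $\phi\in C^\infty(\mathbb R^d)$ and all small $h$,*
$$e(\phi,h)\le C(\phi)\times\begin{cases}1/|\log h|&\text{if }k=2,\\ h^{(k-2)/2}&\text{if }2<k<2p+2,\\ h^p|\log h|&\text{if }k=2p+2,\\ h^p&\text{if }k>2p+2.\end{cases}$$

For instance, take the order two method of [14], completed as in Proposition 2.3. It keeps order two on a critical level of a Morse function satisfying Assumption 2.1 as soon as $d\ge8$. For matrices of unit norm and bounded rank, (1.2) is a Gaussian step followed by a truncated singular value decomposition and a normalisation. It has order one as soon as $n_1+n_2-2\ell\ge4$.

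### 2.2 Estimates for the exact dynamics

Let $\mathcal E(\psi)=\frac{\sigma^2}2\int|\nabla_{\mathcal M}\psi|^2d\mu_\infty$, closed from $C_c^\infty(\mathcal M^\circ)$. Since $\mu_\infty(r\le\lambda)\lesssim\lambda^2$, the functions
$$v_\delta=\min\Big(1,\frac{\log r}{\log\delta}\Big)\quad\text{satisfy}\quad \mathcal E(v_\delta)+\mu_\infty(v_\delta^2)\lesssim\frac1{|\log\delta|}. \tag{2.3}$$
Hence all Lipschitz functions, including constants, belong to the domain of $\mathcal E$. In particular, the diffusion $X(s)$ started in $\mathcal M^\circ$ never reaches $\mathcal S$. We write $Q_s$ for its semigroup and $p_s$ for its kernel with respect to $\mu_\infty$.

Applying the Nash inequality on each cube of Assumption 2.1 gives
$$\|\psi\|_2^{2+4/m}\lesssim(\mathcal E(\psi)+\|\psi\|_2^2)\|\psi\|_1^{4/m}.$$
By [5, Thm. 3.25], this implies the first bound below. Rellich's theorem on each cube and the connectedness of $\mathcal M^\circ$ give a spectral gap, and thus the second bound:
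$$p_s(x,y)\lesssim s^{-m/2}e^{-|x-y|^2/(Cs)}\quad(s\le1),\qquad |p_s(x,y)-1|\lesssim e^{-s/C}\quad(s\ge1). \tag{2.4}$$
We sum the Gaussian bound over dyadic annuli with (2.1), and use the strong Markov property for the supremum. For $s\le1$ this yields
$$\mathbb P_x\big(r(X(s))\le\lambda\big)\lesssim\frac{\lambda^k}{(\lambda+r(x)+\sqrt s)^k},\qquad \mathbb P_x\Big(\sup_{s'\le s}|X(s')-x|\ge R\Big)\lesssim e^{-R^2/(Cs)}. \tag{2.5}$$

For bounded $\phi$, define
$$\mathcal G\phi=\int_0^\infty\big(Q_s\phi-\mu_\infty(\phi)\big)\,ds=\int_0^1Q_s\phi\,ds+O(\mu_\infty(|\phi|)).$$
This function is bounded and solves $\mathcal L\mathcal G\phi=\mu_\infty(\phi)-\phi$. We set it to zero on $\mathcal S$ unless stated otherwise. If $k\ge3$, integrating (2.5) in time gives
$$|\phi|\le\mathbf 1_{\{r\le2\lambda\}}\quad\Longrightarrow\quad|\mathcal G\phi|\lesssim\lambda^k(\lambda+r)^{2-k}. \tag{2.6}$$
Finally, interior elliptic estimates hold uniformly on the rescaled balls of Assumption 2.1. They bound $|\mathcal G\phi|_{x,J}$ by the supremum of $|\mathcal G\phi|$ plus $r(x)^2$ times a scaled norm of $\phi-\mu_\infty(\phi)$, both taken on a slightly larger ball.

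### 2.3 Proof of Theorem 2.4 for $k\ge3$

The letters $\lambda$ and $\varrho$ denote dyadic scales $2^{-i}\le1$. We fix a partition of unity $(\chi_\varrho)$ on $\mathcal M^\circ$, with $\chi_\varrho$ supported in $\{\varrho/2<r<2\varrho\}$ and $|\nabla^i\chi_\varrho|\lesssim\varrho^{-i}$. Let $t$ be the dyadic number in $[\sqrt h,2\sqrt h)$.

We first show that the integrator does not accumulate mass where it is inaccurate.

**Lemma 2.5.** *We have $\int t\,(t+r)^{-k-1}d\mu_h\lesssim1$.*

*Proof.* Let $T=K\sqrt h$, with $K\ge1$ to be chosen. Set
$$\psi=\sum_\varrho T(T+\varrho)^{-k-1}\chi_\varrho\asymp T(T+r)^{-k-1},\qquad Y=\mathcal G\psi,$$
and put $\psi=T^{-k}$ on $\mathcal S$. By (2.1) and (2.6),
$$\mu_\infty(\psi)\le C,\qquad |Y|\le C(T+r)^{2-k}.$$
If $r(x)\le T$ and $s\le T^2$, the second estimate in (2.5) gives $Q_s\psi(x)\ge cT^{-k}$. Hence $Y\ge c_1T^{2-k}$ on $\{r\le T\}$ for small $T$. These constants do not depend on $K$. Put $Y=c_1T^{2-k}$ on $\mathcal S$, and define $\bar Y=\min(Y,c_1T^{2-k})$.

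Suppose first that $Y(x)<c_1T^{2-k}$. Then $r=r(x)>T$ and $|Y|_{x,J}\lesssim r^{2-k}$. Using (2.2) with $N=k+2$, we find at $x$
$$P_h\bar Y-\bar Y\le P_hY-Y\le h(C-\psi)+Ch^2r^{-k-2}.$$
Since $hr^{-k-2}\le CK^{-2}\psi$, we can fix $K$ so that the right-hand side is at most $h(C-\psi/2)$.

Suppose now that $Y(x)\ge c_1T^{2-k}$, so that $\bar Y$ is maximal at $x$. For $R$ large, $Y\le\frac12c_1T^{2-k}$ on $\{r\ge R\sqrt h\}$. Property (c) gives
$$P_h\bar Y-\bar Y\le-\tfrac12c_Rc_1T^{2-k}\le-c\,h\psi.$$

Thus $P_h\bar Y-\bar Y\le h(C-c\psi)$ on all of $\mathcal M$. Integration against $\mu_h$ concludes the proof. ∎

We now estimate the error scale by scale. For $2t\le\lambda\le1$, let
$$E_J(\lambda)=\lambda^{-k}\sup_\phi|\mu_h(\phi)-\mu_\infty(\phi)|.$$
The supremum runs over smooth $\phi$ supported in $\{\lambda/2<r<2\lambda\}$ with $|\nabla^i_{\mathcal M}\phi|\le\lambda^{-i}$ for $i\le J$. Lemma 2.5 gives
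$$\mu_h(r\le2t)\lesssim t^k,\qquad E_0(\lambda)\lesssim\lambda/t. \tag{2.7}$$

**Lemma 2.6.** *For every $J'$ there is $J$ such that*
$$E_J(\lambda)\lesssim\Big(\frac t\lambda\Big)^{k-2}+\sum_{\varrho\ge2t}\Big(\frac\varrho{\varrho+\lambda}\Big)^{k-2}\Big[\Big(\frac t\varrho\Big)^{2p}+\Big(\frac t\varrho\Big)^2E_{J'}(\varrho)\Big]. \tag{2.8}$$

*Proof.* Take $\phi$ as in the definition of $E_J(\lambda)$, with $J$ large. Set
$$\psi=\sum_{\varrho\ge2t}\chi_\varrho\,\mathcal G\phi\in C_c^\infty(\mathcal M^\circ).$$
By (2.6) and the interior estimates, every scaled norm of $\psi$ used below is $O(\lambda^k(\lambda+r)^{2-k})$. In particular, $\|\psi\|_\infty\lesssim\lambda^2$.

On $\{r>2t\}$ we have $\mathcal L\psi=\mu_\infty(\phi)-\phi$, and we apply (2.2) with $N=2p+k$. On $\{r\le2t\}$ we bound each term separately. This gives, everywhere on $\mathcal M$,
$$\Big|\frac{P_h\psi-\psi}h+\phi-\mu_\infty(\phi)-\sum_{j=1}^{p-1}h^j\mathcal A_j\psi\Big|\lesssim\frac{\lambda^2}{t^2}\mathbf 1_{\{r\le2t\}}+\sum_{\varrho\ge2t}\Big(\frac t\varrho\Big)^{2p}\frac{\lambda^k\chi_\varrho}{\varrho^2(\lambda+\varrho)^{k-2}}.$$

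Integrate against $\mu_h$, which removes $P_h\psi-\psi$, and divide by $\lambda^k$. By (2.7), the first term on the right contributes $O((t/\lambda)^{k-2})$. For the second term we use $\mu_h(\chi_\varrho)\lesssim\varrho^k(1+E_{J'}(\varrho))$.

It remains to treat the terms $\mathcal A_j\psi$. By (b), $\mu_h(\mathcal A_j\psi)=\sum_\varrho(\mu_h-\mu_\infty)(\chi_\varrho\mathcal A_j\psi)$. For $\varrho\ge2t$,
$$\lambda^{-k}h^j\,\big|(\mu_h-\mu_\infty)(\chi_\varrho\mathcal A_j\psi)\big|\lesssim\Big(\frac t\varrho\Big)^{2j}\Big(\frac\varrho{\varrho+\lambda}\Big)^{k-2}E_{J'}(\varrho).$$
The scales $\varrho\le t$ contribute $O((t/\lambda)^{k-2})$, again by (2.7). Summing these bounds proves (2.8). ∎

For $a>0$, summing geometric series gives
$$\sum_{\varrho\ge2t}\Big(\frac\varrho{\varrho+\lambda}\Big)^{k-2}\Big(\frac t\varrho\Big)^a\lesssim\Big(\frac t\lambda\Big)^{\min(a,k-2)},$$
with an extra factor $\log(\lambda/t)$ when $a=k-2$.

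Put $a_*=\min(2p,k-2)$. Suppose that $E_{J'}(\varrho)\lesssim(t/\varrho)^a$ for an integer $a$ with $-1\le a\le a_*-2$. Then (2.8) gives the same bound for $E_J$ with exponent $a+1$. Starting from (2.7), we reach the exponent $a_*-1$ in finitely many steps. One more application yields, for some $J$,
$$E_J(\lambda)\lesssim(t/\lambda)^{a_*}, \tag{2.9}$$
with an extra factor $\log(\lambda/t)$ only if $2p=k-2$.

For $\phi\in C^\infty(\mathbb R^d)$, the partition of unity gives
$$e(\phi,h)\lesssim t^k+\sum_{\lambda\ge2t}\lambda^kE_J(\lambda).$$
Since $a_*<k$, Theorem 2.4 follows for $k\ge3$. ∎

## 3 Loss of consistency and order reduction for the Euler scheme

Throughout this section $V=0$ and $\varepsilon=\sigma\sqrt h$. Except in Remark 3.4, $\mu_h$ is the invariant measure of (1.2).

### 3.1 Reduction by symmetry

Write points as $(x,y_1,\dots,y_n)$ with $x\in\mathbb R$ and $y_i\in\mathbb R^{k_i}$. Suppose that $\mathcal M$ consists of the points for which $(x,|y_1|,\dots,|y_n|)$ lies on a curve
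$$\gamma(s)=(x(s),a_1(s),\dots,a_n(s)),$$
parametrised by arclength. One step of (1.2) then takes $s$ to $s+\Delta$, where $\gamma(s+\Delta)$ is the point of the curve nearest to $\gamma(s)+\varepsilon\eta$, and
$$\eta=(\xi_0,\eta_1,\dots,\eta_n),\qquad\eta_i=|\alpha_ie_1+\xi_i|-\alpha_i,\qquad\alpha_i=a_i(s)/\varepsilon.$$
Here the $\xi_i$ are the independent Gaussian blocks of $\xi$, and $|\eta|\le|\xi|$. For a standard Gaussian vector $\xi$ in $\mathbb R^k$, define
$$F_k(\alpha)=2\int_0^\alpha\big(\mathbb E|ae_1+\xi|-a\big)\,da,\qquad U(s)=\sum_{i=1}^nF_{k_i}\big(a_i(s)/\varepsilon\big).$$
The mean of the tangential increment is then
$$\mathbb E[\varepsilon\,\gamma'(s)\cdot\eta]=\tfrac{\varepsilon^2}2U'(s). \tag{3.1}$$

For $k=1$ we have $\mathbb E|a+\xi|-a=2\,\mathbb E(\xi-a)_+$. The derivatives of $F_1$ therefore have Gaussian decay, and
$$F_1(\infty)=2\,\mathbb E[\xi_+^2]=1. \tag{3.2}$$
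All the results for (1.2) in this section come from the difference between this value and $\log2$.

For general $k$, a Taylor expansion of the norm gives, as $\alpha\to\infty$,
$$F_k(\alpha)=(k-1)\log\alpha+c_k+O(\alpha^{-2}),\qquad\mathbb E\big(|\alpha e_1+\xi|-\alpha\big)^2=1+O(\alpha^{-1}). \tag{3.3}$$
The first expansion can be differentiated any number of times.

### 3.2 Loss of consistency on an algebraic curve

For $j\ge1$ and $\ell>0$, consider in $\mathbb R^{j+2}$ the curves
$$\Gamma_+=\{y^2=x^5(\ell-x),\ z_1=\dots=z_j=0\},$$
$$\Gamma_-=\{y^2=-x^5(1+x),\ z_1^2=\dots=z_j^2=-x^5\}.$$
Their union $\mathcal M$ is a compact connected real algebraic curve. It consists of $1+2^j$ loops attached at the origin, which is its only singular point.

**Theorem 3.1.** *As $h\to0$, $\mu_h$ converges weakly to the probability measure proportional to*
$$\sigma_{\mathcal M}|_{\Gamma_+}+\Big(\frac e2\Big)^j\,\sigma_{\mathcal M}|_{\Gamma_-}.$$
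*In particular, it does not converge to $\mu_\infty$, which is proportional to $\sigma_{\mathcal M}$.*

*Proof.* We use Section 3.1 with $n=j+1$ blocks of dimension one. We put $s=0$ at the origin and $s>0$ on $\Gamma_+$. On a small interval $(-2s_0,2s_0)$ the curve $\gamma$ is $C^2$, with
$$|a_i'|\lesssim|s|^{3/2},\qquad|\gamma''|\lesssim|s|^{1/2}.$$
On each side of $0$, each $a_i$ either vanishes identically or is comparable to $|s|^{5/2}$. The Gaussian decay of $F_1'$ and $F_1''$ yields
$$0\le U\le j+1,\qquad|U'|\lesssim\varepsilon^{-2/5},\qquad|s|^3|U'|\lesssim\varepsilon^{4/5},\qquad|U''|\lesssim\varepsilon^{-4/5}. \tag{3.4}$$

Let $|s|\le s_0$. Outside an event of exponentially small probability, $|\Delta|\lesssim\varepsilon|\xi|$ and
$$\big(\gamma(s)+\varepsilon\eta-\gamma(s+\Delta)\big)\cdot\gamma'(s+\Delta)=0.$$
Therefore $\Delta=\varepsilon\gamma'(s)\cdot\eta+O\big(\varepsilon^2|\xi|^2(|s|+\varepsilon|\xi|)^{1/2}\big)$. With (3.1) we obtain
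$$\mathbb E\Delta=\tfrac{\varepsilon^2}2\big(U'+O((|s|+\varepsilon)^{1/2})\big),\qquad\mathbb E\Delta^2=\varepsilon^2\big(1+O(|s|^3+\varepsilon)\big),\qquad\mathbb E|\Delta|^3\lesssim\varepsilon^3.$$

Take $w\in C_c^\infty(-s_0,s_0)$, and let $\psi$ be a function of $s$ with $\psi'=e^{-U}w$. Then $\psi''+U'\psi'=e^{-U}w'$ and $|\psi'''|\lesssim\varepsilon^{-4/5}$. Taylor's formula and (3.4) give
$$P_h\psi-\psi=\tfrac{\varepsilon^2}2\big(e^{-U}w'+O(|s|^{1/2}+\varepsilon^{1/5})\big).$$

Now fix $\delta>0$. Where $|s|\ge\delta$, the curve $\mathcal M$ is smooth, and the derivatives of $U$ are exponentially small on the support of $w$. Ordinary consistency shows that the remainder there is $o(1)$. Since $\delta$ is arbitrary, the remainder is $o(1)$ uniformly on $\mathcal M$. By invariance,
$$\int e^{-U}w'\,d\mu_h\longrightarrow0\qquad\text{for all }w\in C_c^\infty(-s_0,s_0).$$

Consider a subsequence along which $\mu_h$ converges to $\nu$ and the image of $e^{-U}\mu_h$ on $(-s_0,s_0)$ converges too. The latter limit has zero derivative, so it equals $c\,ds$. As $U$ is bounded, $\nu$ has no atom at the origin.

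By (3.2), $U\to1$ for $s>0$ and $U\to j+1$ for $s<0$, locally uniformly. The measure $\mu_h$ is unique, so it is invariant under the sign changes of $y$ and of the $z_i$. There are $2$ branches for $s>0$ and $2^{j+1}$ branches for $s<0$. Near the origin, $\nu$ therefore has density $c\,e/2$ on $\Gamma_+$ and $c\,(e/2)^{j+1}$ on $\Gamma_-$.

On each loop with the origin removed, ordinary consistency shows that $\nu$ has an affine density in arclength. This density is constant near the ends, hence constant on the loop. The total mass determines $c$, so the limit does not depend on the subsequence. ∎

Given $\delta\in(0,1)$, choose $j$ with $(e/2)^j\ge\delta^{-2}$. Then choose $\ell$ so that $\Gamma_+$ is $1/\delta$ times as long as $\Gamma_-$. The loop $\Gamma_+$ then has Gibbs measure at least $1-\delta$, while its limiting numerical measure is at most $\delta$.

The scheme factorises on products. Multiplying $\mathcal M$ by a sphere thus gives algebraic examples in every dimension, with a singular set of codimension one.

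### 3.3 Sharpness of the error estimate

For $k\ge2$ and small $\theta>0$, consider the cone $\mathcal C=\mathcal C_+\cup\mathcal C_-$ in $\mathbb R\times\mathbb R^k\times\mathbb R$ generated as in Section 3.1 by
$$\gamma(s)=s\big(\sqrt{1-\theta^2},\theta,0\big)\quad(s\ge0),\qquad\gamma(s)=|s|\big(-\sqrt{1-2\theta^2},\theta,\theta\big)\quad(s\le0).$$
The part $\mathcal C_+$ is one narrow $k$-dimensional cone, and $\mathcal C_-$ consists of two.

Let $\mathcal M$ be a compact set that coincides with $\mathcal C$ in $B(0,4)$ and is a smooth $k$-dimensional manifold without boundary away from $0$. Such sets are obtained by capping the three ends. Joining the caps with tubes makes $\mathcal M\setminus\{0\}$ connected.

**Theorem 3.2.** *For $\theta$ small enough, the following statements hold.*

*(i) Suppose that $\mathcal M\setminus\{0\}$ is connected, so that Assumption 2.1 holds. For $k\in\{2,3\}$, there are $c>0$ and a smooth $\phi$, vanishing near $0$, such that for all small $h$,*
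$$e(\phi,h)\ge c/|\log h|\quad\text{if }k=2,\qquad e(\phi,h)\ge c\sqrt h\quad\text{if }k=3.$$

*(ii) Suppose that no component of $\mathcal M\setminus\{0\}$ meets both $\mathcal C_+$ and $\mathcal C_-$ in $B(0,4)$. Then $\mu_h$ does not converge to $\mu_\infty$, whatever the value of $k\ge2$.*

Products with spheres again give examples in every dimension $m\ge k$. The proof rests on a superharmonic function for the scheme on the cone.

**Lemma 3.3.** *Consider the scheme on $\mathcal C$ with $\varepsilon=1$, and denote its kernel by $P$. Set*
$$b(s)=\frac\theta{(1+|s|)^2}+\frac{\theta^2}{(1+\theta|s|)^2},\qquad H(s)=\int_0^s\exp\Big(-U(v)-\kappa\int_0^vb\Big)dv.$$
*There is $\kappa>0$, independent of $\theta$, such that $PH\le H$ for all small $\theta$.*

*Proof.* We assume $\kappa\theta\le1$. The constants below are independent of $\kappa$ and $\theta$. At $s=0$ we use right derivatives.

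We have $|\Delta|\le C|\xi|$. If $|s|>C|\xi|$, the projection lies on the same ray as $\gamma(s)$, so $\Delta=\gamma'(s)\cdot\eta$. In general, the projection residual is orthogonal to a convex combination of the two tangents, which differ by $O(\theta)$. Hence $\Delta=\gamma'(s)\cdot\eta+O(\theta|\xi|)$. By (3.1) and (3.3),
$$\mathbb E\Delta=\tfrac12U'(s)+O(\theta e^{-|s|}),\qquad\mathbb E\Delta^2=1+O\Big(\theta e^{-|s|}+\frac{\theta^2}{1+\theta|s|}\Big).$$

Moreover, $|U'|\le C\theta/(1+\theta|s|)$, and $|U''|\le C\theta^2/(1+\theta|s|)^2$ away from $0$. At $0$, $U'$ has a jump of size $O(\theta)$. It follows that
$$\big|\mathbb E\Delta-\tfrac12U'(s)\,\mathbb E\Delta^2\big|\le Cb(s),\qquad\Big|U'(s+v)\frac{H'(s+v)}{H'(s)}-U'(s)\Big|\le Cb(s)e^{C|v|}.$$
We also have $b(s+v)H'(s+v)\ge b(s)H'(s)e^{-C|v|}$.

Insert $H''=-(U'+\kappa b)H'$ into the identity
$$PH(s)-H(s)=H'(s)\,\mathbb E\Delta+\mathbb E\Big[\Delta^2\int_0^1(1-\tau)H''(s+\tau\Delta)\,d\tau\Big].$$
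Since $\mathbb E[\Delta^2e^{-C|\Delta|}]$ is bounded below, we get $PH-H\le(C-c\kappa)\,bH'$. It suffices to take $\kappa=C/c$. ∎

*Proof of Theorem 3.2.* Set $H_\varepsilon(s)=\varepsilon^{2-k}H(s/\varepsilon)$. By scaling, this function is superharmonic for the scheme on $\mathcal C$ with noise amplitude $\varepsilon$.

We use (3.2), (3.3) and $\int_0^\infty b=2\theta$. On $\{1/2\le\pm s\le4\}$, with all derivatives,
$$H_\varepsilon=A_\pm+H_\pm+o(1),\qquad H_\pm'(s)=B_\pm(\theta|s|)^{1-k},\qquad H_\pm(\pm1)=0,$$
where $A_\pm=H_\varepsilon(\pm1)$ and
$$B_+=e^{-c_k-2\kappa\theta},\qquad B_-=e^{-c_k-1+2\kappa\theta}.$$
The functions $H_\pm$ are harmonic on $\mathcal C_\pm\setminus\{0\}$. We have $A_+>0>A_-$. These constants are $O(|\log\varepsilon|)$ for $k=2$ and $O(\varepsilon^{-1})$ for $k=3$.

Let $\chi(|s|)$ be a smooth cutoff that equals $1$ for $|s|\le2$ and $0$ for $|s|\ge3$. Away from the origin, define
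$$\phi_\pm=\Delta_{\mathcal M}(\chi\mathbf 1_{\mathcal C_\pm}),\qquad\phi_0=\Delta_{\mathcal M}\big(\chi H_+\mathbf 1_{\mathcal C_+}+\chi H_-\mathbf 1_{\mathcal C_-}\big).$$
These functions are smooth and supported in $\{2\le|s|\le3\}$. Green's formula gives $\mu_\infty(\phi_\pm)=0$ and
$$\mu_\infty(\phi_0)=-\frac{|\mathbb S^{k-1}|}{\sigma_{\mathcal M}(\mathcal M)}\,(B_+-2B_-)<0, \tag{3.5}$$
because $2B_-/B_+=(2/e)e^{4\kappa\theta}<1$ for small $\theta$.

(i) Let $\psi=\chi H_\varepsilon$. On $\{|s|\le1\}$, Lemma 3.3 gives $P_h\psi-\psi\le O(\varepsilon^N)$ for every $N$. Elsewhere we use (2.2), with remainder $O(\varepsilon^4(1+A_+-A_-))=o(\varepsilon^2)$. Integrating against $\mu_h$ yields
$$A_+\mu_h(\phi_+)+A_-\mu_h(\phi_-)+\mu_h(\phi_0)\ge-o(1).$$
Invariance tested on $\chi$ itself gives $\mu_h(\phi_++\phi_-)=O(h)$. Theorem 2.4 gives $\mu_h(\phi_0)\to\mu_\infty(\phi_0)$. By (3.5), for small $h$,
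$$(A_+-A_-)\,\mu_h(\phi_+)\ge c>0.$$
This proves (i) with $\phi=\phi_+$.

(ii) Take $\psi=A_\pm+\chi\,(H_\varepsilon-A_\pm)$ on the components attached to $\mathcal C_\pm$. The large constants $A_\pm$ are no longer cut off, and the same argument gives $\liminf\mu_h(\phi_0)\ge0$. By (3.5), this rules out convergence to $\mu_\infty$. ∎

**Remark 3.4.** For $2<k<2p+2$, the order conditions alone cannot give a better exponent than $(k-2)/2$. Suppose that $\mathcal M$ satisfies Assumption 2.1 with $m=k$, and that near its only singular point it is the union of two cones $\mathcal C_\pm$ meeting only at the vertex $0$. Take an admissible method of order $p$ that switches to (1.2) as in Proposition 2.3, and cancel all its moves from $\mathcal C_-$ to $\mathcal C_+\setminus\{0\}$. Such moves have probability $O((\sqrt h/r)^N)$, so the method remains admissible of order $p$.

Let $\psi=\chi\mathbf 1_{\mathcal C_+\setminus\{0\}}$, with $\chi$ a cutoff around the vertex. Then $P_h\psi-\psi\le0$ near $0$, and $P_h\psi-\psi\le-c$ on the part of $\mathcal C_+$ where $r\asymp R\sqrt h$. For large $R$, this part has mass $\gtrsim h^{k/2}$ by (2.9). Invariance, (2.2) and Theorem 2.4 now give $\mu_h(\mathcal L\psi)\gtrsim h^{(k-2)/2}$, whereas $\mu_\infty(\mathcal L\psi)=0$.

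**Remark 3.5.** The lower bounds are worst-case statements, and particular singularities may produce smaller errors. We have not shown that the logarithm at $k=2p+2$ is necessary. We also do not know whether (1.2) remains consistent in the presence of cuspidal singularities of codimension at least two with connected regular part.

## Appendix A. Proof of Theorem 2.4 for $k=2$

In codimension two the Green potential grows logarithmically, and the argument of Lemma 2.5 does not apply. We count excursions instead. The integrator approaches $\mathcal S$ at rate $O(1/|\log h|)$, and each visit has bounded mean duration.

We use the following standard fact [10, Sects. 2.1 and 4.2]. Let $\tau_F$ be the hitting time of an open set $F$ by the diffusion, let $T>0$, and set $q(x)=\mathbb E_xe^{-\tau_F/T}$. Then $q$ minimises $T\mathcal E(v)+\mu_\infty(v^2)$ among the functions $v\ge1$ on $F$. Since constants have zero energy, the minimum equals $\mu_\infty(q)$. Thus
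$$\mu_\infty(q)\le T\mathcal E(v)+\mu_\infty(v^2)\qquad\text{for all Lipschitz }v\text{ with }v\ge1\text{ on }F. \tag{A.1}$$

**Lemma A.1.** *There is $\lambda_0>0$ such that the first time $nh$ with $r(X_n)\ge\lambda_0$ has expectation bounded uniformly in $X_0$ and in small $h$.*

*Proof.* We claim that there are $A$, $K$ and $\lambda_0$ with the following property. If $K\sqrt h\le\lambda\le\lambda_0$ and $\lambda\le r(x)<2\lambda$, the integrator started at $x$ reaches $\{r\ge2\lambda\}$ within time $2A\lambda^2$ with probability at least $1/2$.

We begin with the diffusion. By (2.5), we can choose $A$, then $R$, then $a>0$, so that with probability at least $4/5$ it does all of the following:

- it satisfies $r(X(A\lambda^2))>3\lambda$;
- it stays in $B(x,R\lambda)$ up to time $A\lambda^2$;
- it stays in $B(x,\lambda/2)$ up to time $a\lambda^2$.

For small $\omega>0$, let $F=B(x,R\lambda)\cap\{r<\omega\lambda\}$. We apply (A.1) with $T=A\lambda^2$. As test function we take $\min\big(1,\log_+(\lambda/r)/|\log\omega|\big)$, multiplied by a cutoff supported in $B(x,2R\lambda)$. By (2.1), this gives $\mu_\infty(q)\lesssim\lambda^m/|\log\omega|$.

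By (2.4), the density of $X(a\lambda^2)$ is $O(\lambda^{-m})$. The probability of hitting $F$ between times $a\lambda^2$ and $A\lambda^2$ is therefore $O(1/|\log\omega|)$. We fix $\omega$ so that, with probability at least $3/4$, the diffusion reaches $\{r>3\lambda\}$ by time $A\lambda^2$ without leaving $B(x,R\lambda)\cap\{r\ge\omega\lambda\}$.

Now rescale space by $\lambda$ and time by $\lambda^2$, and consider the region $B(x,2R\lambda)\cap\{r>\omega\lambda/2\}$. By Assumption 2.1, the rescaled coefficients of the diffusion extend from this region to $\mathbb R^d$ with uniformly bounded derivatives. By (2.2), the rescaled discrete and continuous generators differ there by $O(h/\lambda^2)$ on smooth test functions.

Take any sequence with $h/\lambda^2\to0$. By the Arzelà–Ascoli theorem, the coefficients and the function $r/\lambda$ converge along a subsequence. The invariance principle [20, Ch. 11] then shows that the two processes have the same limit in law up to their exit from the region. The event constructed for the diffusion leaves a margin in every inequality, so the claim holds for $K$ large.

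Let $\Theta(\lambda)$ be the supremum over $X_0$ of the mean time needed to reach $\{r\ge\lambda\}$. By the claim and the strong Markov property,
$$\Theta(2\lambda)\le2\Theta(\lambda)+C\lambda^2.$$
Property (c) gives $\Theta(K\sqrt h)\lesssim h$. By induction, $\Theta(\lambda)\lesssim\lambda^2$ for $K\sqrt h\le\lambda\le\lambda_0$. ∎

We next bound the number of visits. Let $\delta=h^\beta$ with $\beta>0$ small, and take $F=\{r<2\delta\}$ and $T=1$ in (A.1). By (2.3), $\mu_\infty(q)\lesssim1/|\log h|$. Since $\mathcal Lq=q$ on $\{r>2\delta\}$, the interior Harnack inequality gives $q\lesssim1/|\log h|$ on $\{r\ge\lambda_0\}$.

Set $\tilde q=e^{-s}Q_sq$ with $s=a\delta^2$. As $q$ is $1$-excessive, $\tilde q\le q$ and $\mathcal L\tilde q\le\tilde q$. For small $a$, (2.5) gives $\tilde q\ge2/3$ on $\{0<r<\delta\}$. By (2.4),
$$\|\mathcal G\tilde q\|_\infty\lesssim\int_0^1\min\big(1,\tau^{-m/2}\mu_\infty(q)\big)\,d\tau\longrightarrow0.$$
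Put $Y=\tilde q+\mathcal G\tilde q$ on $\mathcal M^\circ$ and $Y=1$ on $\mathcal S$. For small $h$,
$$|Y|\le2,\qquad Y\ge\tfrac12\ \text{on }\{r<\delta\},\qquad Y\le\tfrac14\ \text{on }\{r\ge\lambda_0\},\qquad\mathcal LY\le\frac C{|\log h|}.$$

Let $u=\mathcal G\phi$, with $\phi$ the given test function. Interior parabolic and elliptic estimates bound the scaled norms of $Y$ and $u$ on $\{r\ge\delta\}$ by a fixed power of $1/\delta$. For $\beta$ small enough, (2.2) therefore gives, on $\{r\ge\delta\}$,
$$P_hY-Y\le\frac{Ch}{|\log h|},\qquad P_hu-u=h\big(\mu_\infty(\phi)-\phi\big)+O(h^{3/2}). \tag{A.2}$$

Take $X_0\sim\mu_h$ and split the trajectory into alternating phases. A *return phase* lasts until $r(X_n)\ge\lambda_0$. The following *regular phase* lasts until $r(X_n)<\delta$. We begin with a return phase, and we let $\nu_N$ be the number of regular phases completed in $N$ steps.

The function $Y$ increases by at least $1/4$ over each completed regular phase. Summing the first estimate of (A.2) over the steps of the regular phases gives
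$$\mathbb E\nu_N\lesssim1+\frac{Nh}{|\log h|}.$$

By Lemma A.1, the return phases take a total mean time $O(1+\mathbb E\nu_N)$. The increments of $u$ over the regular phases sum to $O(1+\nu_N)$, because $u$ is bounded. The second estimate of (A.2) then yields
$$Nh\,e(\phi,h)=\Big|\,h\sum_{n<N}\mathbb E\big[\phi(X_n)-\mu_\infty(\phi)\big]\Big|\lesssim1+\mathbb E\nu_N+Nh^{3/2}.$$
Dividing by $Nh$ and letting $N\to\infty$ gives $e(\phi,h)\lesssim1/|\log h|$. ∎
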